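\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A short analysis of data subsampling\\ for Poisson regression with $p$th-root-link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lie and Munteanu showed that Poisson regression with the ID-link ($p=1$) or the square root-link ($p=2$) can be solved within a factor $1+\eps$ by optimizing a small coreset over a slightly shifted domain. We give a short proof of this theorem. An exact identity writes the loss as a positive combination of $\ell_p$ losses, each restricted to a union of two halfspaces. One application of the classical sampling theorem for set systems controls all of them, so no counts, weights or loss values need to be grouped or rounded. For a shift $\eta$, the coreset has size $\tilde O(\eps^{-2}d^2\lambda\log(y_{\max}/\eta))$. Here $\lambda=1$ for $p=2$ and $\lambda=O(\min\{\rho,\sqrt{y_{\max}}\})$ for $p=1$, where $y_{\max}$ is the largest count and $\rho$ is their complexity parameter. At their shift $\eta=\Theta(\eps)$, this is within the original size bound, and it no longer requires $\rho$ to be small. We also show by examples that the original statements need corrections in the choice of $\eta$ and in the dependence of the size on $\eta$.
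\end{abstract}

\section{Introduction}

When a dataset is too large for repeated evaluation of its likelihood, one can try to replace it by a small weighted sample. The sample is called a \emph{coreset} if it reproduces the loss for all relevant parameters at once. Importance sampling is the standard way to find one \cite{LS10,FL11,FSS20}.

We study coresets for count data. The input is a matrix $X\in\R^{n\times d}$ whose rows $x_i$ have first entry $1$, together with counts $y\in\N_0^n$. For $p\in\{1,2\}$, the $p$th-root-link model takes $y_i$ to be Poisson distributed with mean $(x_i\beta)^p$. Its negative log-likelihood is
\[
 f(X\beta)=\sum_{i=1}^n g_{y_i}(x_i\beta),\qquad g_y(z)=z^p-py\log z+\log(y!).
\]
Put $D(\eta)=\{\beta\in\R^d: x_i\beta>\eta\text{ for all }i\}$. The loss is defined on $D(0)$, and we write $\OPT$ for its infimum. A weight vector $w\in\R_{\ge0}^n$ is a \emph{$(1\pm\eps)$-coreset on $D(\eta)$} if $f_w(X\beta)=\sum_i w_ig_{y_i}(x_i\beta)$ satisfies
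\begin{equation}\label{eq:coreset}
 |f_w(X\beta)-f(X\beta)|\le\eps f(X\beta)\qquad\text{for all }\beta\in D(\eta).
\end{equation}
Its size is the number of nonzero weights.

Lie and Munteanu \cite{LM24} showed that a coreset on $D(0)$ may need every row, and proposed to optimize over a shifted domain instead. Their main theorem \cite[Section 4]{LM24} states that minimizing $f_w$ over $D(\eps)$ gives a solution of cost at most $(1+\eps)\OPT$. The coreset comes from their theorem in \cite[Section 3.3]{LM24}, which states the size bound\footnote{$\tilde O(\cdot)$ suppresses factors polylogarithmic in its argument. Logarithms in size bounds are read as being at least $1$.}
\begin{equation}\label{eq:LM}
\begin{gathered}
 \tilde O\big(\eps^{-2}d\cdot\min\{d,\eps^{-1}\log(n)\log(y_{\max})\}\cdot m\big),\\
 m=\begin{cases}
 \rho d\log\log(d)\sqrt{y_{\max}/\log(y_{\max})}+\log\log(1/\eta)&p=1,\\
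 \rho d+\log(y_{\max})+\log\log(1/\eta)&p=2.
 \end{cases}
\end{gathered}
\end{equation}
Here $y_{\max}=\max\{1,y_1,\dots,y_n\}$, and $\rho$ is the complexity parameter recalled in \eqref{eq:rho}. Nearly all the work lies in the coreset construction, so we prove both theorems. We use none of the lemmas of \cite{LM24}.

\subsection{Our contributions}

\begin{enumerate}
\item We give a short proof of the coreset theorem (Theorem~\ref{thm:coreset}) and of the main approximation theorem (Theorem~\ref{thm:main}). Beyond textbook facts, it uses two general tools: sampling for set systems of bounded VC dimension, and Lewis weights.

\item At $\eta=\Theta(\eps)$, our size bound is within \eqref{eq:LM} for all values of the other parameters (Corollary~\ref{cor:compare}). It is near-quadratic in both $d$ and $1/\eps$, and independent of $n$. For $p=2$ it does not involve $\rho$. For $p=1$ it involves the minimum of $\rho$ and $\sqrt{y_{\max}}$ in place of their product.

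\item Our statements differ from the printed ones in three places. In each, the printed version is false (Section~\ref{sec:lower}).
\begin{enumerate}
\item The proof in \cite{LM24} ends by rescaling $\eps$, and we make the constants explicit. For positive counts we use accuracy $\eps/12$, with shift $\eps$ for $p=1$ and $\eps/4$ for $p=2$. The shift $\eps$ itself is too large for $p=2$.
\item If almost all counts are zero, no shift depending on $\eps$ alone works. Our theorem covers such data with a smaller shift.
\item For very small $\eta$, the term $\log\log(1/\eta)$ in \eqref{eq:LM} is unattainable. Our dependence on $\eta$ is $\log(1/\eta)$, which is optimal up to powers of $\log\log(1/\eta)$. At $\eta=\Theta(\eps)$, the difference is absorbed by the $\tilde O$ notation.
\end{enumerate}
\end{enumerate}

\subsection{Our techniques}

The analysis in \cite{LM24} applies the sensitivity framework directly to the functions $g_{y_i}$. Their shape changes with $y_i$, and the sampling weights rescale each of them differently. Bounding the VC dimension therefore takes five lemmas. One invokes a theorem on computations with exponentials, and the others round counts and weights into groups. Bounding the sensitivities takes envelopes based on Stirling's formula, a division of the domain into regions, and a further grouping by loss value.

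We decompose the loss before sampling. Let $u_i=y_i^{1/p}$, and let $r_i=x_i\beta-u_i$ be the residual. Then
\[
 g_{y_i}(x_i\beta)=c_i+|r_i|^p\,\psi\Big(\frac{u_i}{x_i\beta}\Big),
\]
where $c_i$ is a constant and the function $\psi$ is the same for every count. On $D(\eta)$, the values of $\psi$ are at most $L=O(\log(y_{\max}/\eta))$. Slicing $\psi$ at height $t$ gives
\begin{equation}\label{eq:layers}
 f_w(X\beta)=\sum_i w_ic_i+\int_0^L\sum_{i\in T_t}w_i|r_i|^p\rd t,
 \qquad T_t=\Big\{i:\psi\Big(\frac{u_i}{x_i\beta}\Big)>t\Big\}.
\end{equation}
The sublevel sets of $\psi$ are intervals, so $T_t$ is cut out by two halfspaces. Each slice is thus a truncated $\ell_p$ loss, in which no logarithm appears.

Such losses are easy to sample. By homogeneity, the sampling probability of a row can be treated as one more coordinate, and all relevant sets are again built from halfspaces. Each slice is preserved up to a relative error plus a small multiple of $\|r\|_p^p$. The inequality $\log v\le v-1$ lets us charge the latter to $f(X\beta)$, and integrating over $t$ finishes the coreset proof. The cost of the domain shift follows from the bound $g_y'\le\frac{p^2}{2}g_y$ for $y\ge1$.

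\subsection{Related work}

Row sampling for $\ell_2$ and $\ell_p$ regression goes back to \cite{DMM06,DDHKM09}, and appending the response to the design matrix is a standard device in that area. Lewis weights \cite{Lewis78} were made algorithmic in \cite{CP15}. Coresets for logistic and probit regression were given in \cite{MSSW18,MOP22}, and \cite{MMR21} simplified the logistic case using Lewis weights. The sparsifiers of \cite{JLLS24} have size near-linear in $d$. They require approximately symmetric losses, whereas $g_y$ is unbounded near $0$.

For Poisson regression, \cite{MMK18} ruled out small coresets under the log-link. The closest work is \cite{LM24}, and we know of no other proof of its results. From it we take the parameter $\rho$, the idea of comparing the loss with $|r_i|^p$, the shift of the intercept, and the circular instance behind Lemma~\ref{lem:log}. The domain shift was later applied to multivariate transformation models \cite{DIKMO26}.

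Integrating a guarantee for sets \cite{LLS01,HS11} over thresholds is the mechanism behind the sensitivity framework \cite{FL11,BFL16,FSS20}. Lemma~\ref{lem:trunc} is that argument with the additive error retained. A reduction to nonnegative combinations of truncated sums was used for ordered weighted clustering in \cite{BJKW19}. Inequality \eqref{eq:hellinger} is the classical comparison of Kullback--Leibler divergence with Hellinger distance. The new ingredient here is the use of the decomposition \eqref{eq:layers}.

\section{Preliminaries and the Poisson \texorpdfstring{$p$}{p}th-root-link model}\label{sec:prelim}

Throughout, $p\in\{1,2\}$, logarithms are natural, and $e_j$ is the $j$th standard basis vector. For $y\ge1$, the function $g_y$ is minimized at $y^{1/p}$, with value
\[
 c(y)=y-y\log y+\log(y!).
\]
We set $c(0)=0$, $c_i=c(y_i)$, $u_i=y_i^{1/p}$ and $r=X\beta-u$. As in \cite{LM24}, the data are \emph{$\rho$-complex} if
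\begin{equation}\label{eq:rho}
 \|X\beta\|_p^p\le\rho\,\|X\beta-u\|_p^p\qquad\text{for all }\beta\in\R^d.
\end{equation}
Letting the intercept tend to infinity shows that $\rho\ge1$. We allow $\rho=\infty$, which means that no assumption is made.

The first lemma separates the residual from a factor common to all counts.

\begin{lemma}\label{lem:factor}
There is a continuous function $\psi:[0,\infty)\to[0,\infty)$, depending only on $p$, such that
\[
 g_y(z)=c(y)+|z-y^{1/p}|^p\,\psi(y^{1/p}/z)\qquad\text{for all }y\in\N_0,\ z>0.
\]
Every nonempty sublevel set of $\psi$ is an interval, and $\psi(s)\le3+2\log\max\{1,s\}$.
\end{lemma}

The second lemma bounds the residuals by the loss. Define
\[
 \lambda=\begin{cases}\min\{4\rho+2,\ 1+\sqrt{y_{\max}}\}&p=1,\\ 1&p=2.\end{cases}
\]

\begin{lemma}\label{lem:residual}
We have $c(y)\ge1$ for $y\ge1$, and
\begin{equation}\label{eq:hellinger}
 g_y(z)\ge c(y)+(z^{p/2}-\sqrt y)^2\qquad\text{for all }y\in\N_0,\ z>0.
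\end{equation}
Consequently, $\|r\|_p^p\le\lambda f(X\beta)$ for all $\beta\in D(0)$.
\end{lemma}

For $p=1$, comparing a single residual with its own loss can cost a factor of order $\sqrt{y/\log y}$ \cite[Section 6]{LM24}. The bound $4\rho+2$ avoids this factor because it compares the two sums.

\section{Coreset construction}\label{sec:coreset}

Let $A\in\R^{n\times(d+2)}$ have rows $a_i=(x_i,u_i,c_i^{1/p})$. The construction has three steps.
\begin{enumerate}
\item Compute a distribution $\mu$ on $[n]$ proportional to $2$-approximate $\ell_p$ Lewis weights of $A$.
\item Draw $k$ indices independently from $\mu$, and let $\hat\mu_i$ be the fraction of draws equal to $i$.
\item Return the weights $w_i=\hat\mu_i/\mu_i$.
\end{enumerate}
The two tools used in the analysis are stated in Appendix~\ref{app:tools}.

\subsection{Bounding the VC dimension}

Call $T\subseteq[n]$ a \emph{wedge} if $T=\{i:a_iv'>0\text{ or }a_iv''>0\}$ for some $v',v''\in\R^{d+2}$. The choice $v'=e_1$ shows that $[n]$ is a wedge.

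\begin{lemma}\label{lem:vc}
Let $\mathcal R$ consist of the sets $\{i\in T:|a_iv|^p>\sigma\mu_i\}$, where $T$ is a wedge, $v\in\R^{d+2}$ and $\sigma\ge0$. Then $\mathcal R$ has VC dimension less than $25(d+3)$.
\end{lemma}

\subsection{Bounding the sensitivities}

We need sensitivities only for the $\ell_p$ norm, where the following bound is standard.

\begin{lemma}\label{lem:sens}
Let $S=4(d+2)$. Then $\mu_i>0$ and $|a_iv|^p\le S\mu_i\|Av\|_p^p$ for all $i$ and $v$.
\end{lemma}

\subsection{Combining the results}

The two bounds imply that one sample approximates every truncated $\ell_p$ loss.

\begin{lemma}\label{lem:trunc}
Let $\eps,\delta,\theta\in(0,1)$. With $k=O\big(\frac{d}{\eps^2\theta}(d\log\frac{d}{\theta}+\log\frac1\delta)\big)$ draws, the following holds with probability at least $1-\delta$. For every wedge $T$ and every $v\in\R^{d+2}$,
\[
 \Big|\sum_{i\in T}(w_i-1)|a_iv|^p\Big|\le\eps\Big(\sum_{i\in T}|a_iv|^p+\theta\|Av\|_p^p\Big).
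\]
\end{lemma}

Inserting this into \eqref{eq:layers} gives the coreset.

\begin{theorem}\label{thm:coreset}
Let $\eps,\delta\in(0,1)$, $\eta\in(0,1]$ and $L=3+2\log(y_{\max}/\eta)$. With
\[
 k=O\Big(\frac{d\lambda L}{\eps^2}\Big(d\log(d\lambda L)+\log\frac1\delta\Big)\Big)
\]
draws, $w$ is a $(1\pm\eps)$-coreset on $D(\eta)$ with probability at least $1-\delta$.
\end{theorem}

Shifts $\eta>1$ are covered as well, since then $D(\eta)\subseteq D(1)$.

\begin{corollary}\label{cor:compare}
For $\eta=\Omega(\eps)$ and constant $\delta$, the size in Theorem~\ref{thm:coreset} is $\tilde O(\eps^{-2}d^2\lambda\log y_{\max})$, and this is within the bound \eqref{eq:LM}.
\end{corollary}

\section{Main approximation result}\label{sec:main}

Let $n_+$ be the number of positive counts and $n_0=n-n_+$. We assume $n_+\ge1$, since otherwise $f$ has no minimizer on $D(0)$. Lemma~\ref{lem:residual} gives $\OPT\ge n_+$, so
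\[
 \kappa:=p^2+\frac{2n_0}{\OPT}\le p^2+\frac{2n_0}{n_+}.
\]

\begin{lemma}\label{lem:shift}
For $\beta\in D(0)$ and $\eta>0$, we have $\beta+\eta e_1\in D(\eta)$ and
\[
 f(X(\beta+\eta e_1))\le\exp(\kappa\eta/2)\,f(X\beta).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$ and $0<\eta\le\eps/\kappa$. Let $w$ be any $(1\pm\eps/12)$-coreset on $D(\eta)$, such as the one from Theorem~\ref{thm:coreset}. If $\tilde\beta$ minimizes $f_w(X\beta)$ over $D(\eta)$, or over its closure, then
\[
 \OPT\le f(X\tilde\beta)\le(1+\eps)\,\OPT.
\]
\end{theorem}

If all counts are positive, we may take $\eta=\eps/p^2$. More generally, we may take $\eta=\Theta(\eps)$ whenever $\OPT=\Omega(n_0)$, and then Corollary~\ref{cor:compare} applies. This includes all data with a constant fraction of positive counts. It also includes all data with $\OPT\ge n$, the inequality on which the proof in \cite{LM24} relies. For arbitrary data, the choice $\eta=\eps n_+/(4n)$ is valid and adds $O(\log(n/n_+))$ to $L$.

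We allow the closure because a minimizer always exists there. Indeed, the vectors $(x_i\beta)_{i:w_i>0}$ then range over a closed polyhedron, on which $f_w$ is continuous and coercive.

As in \cite[Section 5]{LM24}, the optimizer also needs the constraints defining $D(\eta)$. These are determined by the extreme points of the convex hull of the rows, which neither \eqref{eq:LM} nor Theorem~\ref{thm:coreset} counts.

\section{Lower bounds}\label{sec:lower}

Three examples justify the differences between our statements and those of \cite{LM24}. They are not used in the proofs above. The first two show that $D(\eps)$ need not contain any $(1+\eps)$-approximate solution, so no choice of coreset can help.

\begin{lemma}\label{lem:constant}
Let $p=2$ and $\eps\in(0,1)$. There are data with $d=2$, positive counts and finite $\rho$ such that $\inf_{\beta\in D(\eps)}f(X\beta)>(1+\eps)\OPT$.
\end{lemma}

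\begin{lemma}\label{lem:zeros}
Let $d=1$, $n\ge2$ and $y=(1,0,\dots,0)$. These data are $2$-complex and have $\OPT=1+\log n$, while $f(X\beta)\ge(n-1)\eta^p$ on $D(\eta)$.
\end{lemma}

The third example concerns the size of the coreset.

\begin{lemma}\label{lem:log}
Let $N$ be sufficiently large and $\eta=\exp(-N\log^2N)$. There are $10$-complex data with $d=3$, $n=2N$ and counts in $\{1,2^p\}$ for which every $(1\pm\frac12)$-coreset on $D(\eta)$ has size at least $N$.
\end{lemma}

On these data, \eqref{eq:LM} is polylogarithmic in $N$. The discrepancy arises in the sensitivity bound of \cite[Appendix C]{LM24}. The groups of rows with similar loss formed there depend on $\beta$, so their sizes cannot be taken out of the supremum over $\beta$.

\section{Concluding remarks}

The coreset argument uses only the properties of the loss recorded in Section~\ref{sec:prelim}. It therefore applies to any other loss with such a factorization and such a bound on the residuals. We leave open whether an equally short argument gives size near-linear in $d$. We also do not know whether the term $\log(n/n_+)$ is needed to approximate the optimum when almost all counts vanish.

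\appendix

\section{Details on the sampling tools}\label{app:tools}

A family $\mathcal R$ of subsets of $[n]$ \emph{shatters} a set $G$ if every subset of $G$ equals $G\cap R$ for some $R\in\mathcal R$. Its \emph{VC dimension} is the largest size of a shattered set.

\begin{proposition}[{\cite{LLS01}; see also \cite[Theorem 2.11]{HS11}}]\label{prop:lls}
There is an absolute constant $C$ with the following property. Let $\mathcal R$ have VC dimension at most $\Delta$, let $\mu$ be a distribution on $[n]$, and let $\eps,\delta\in(0,1)$ and $\nu\in(0,\frac12)$. Let $\hat\mu$ be the empirical distribution of $k\ge\frac{C}{\eps^2\nu}(\Delta\log\frac1\nu+\log\frac1\delta)$ independent draws from $\mu$. Then, with probability at least $1-\delta$,
\[
 |\hat\mu(R)-\mu(R)|\le\eps\,(\mu(R)+\nu)\qquad\text{for all }R\in\mathcal R.
\]
\end{proposition}

In \cite{LLS01} the right-hand side is $\alpha(\hat\mu(R)+\mu(R)+\nu)$. Taking $\alpha=\eps/3$ gives the form above.

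\begin{proposition}[{\cite{Lewis78}; \cite[Sections 2 and 3]{CP15}}]\label{prop:lewis}
Let $A\in\R^{n\times\ell}$ have rank $\ell$ and nonzero rows $a_i$. There are unique numbers $\tau_i>0$, the $\ell_p$ Lewis weights, such that
\[
 \tau_i^{2/p}=a_iM^{-1}a_i^T,\qquad\text{where } M=\sum_j\tau_j^{1-2/p}a_j^Ta_j.
\]
They sum to $\ell$, and they can be computed within a factor $2$ in $O(n\ell^2\log\log n)$ operations.
\end{proposition}

If the columns of $A$ are dependent, its Lewis weights are those of any basis of its column span.

\section{Proofs for the Poisson \texorpdfstring{$p$}{p}th-root-link model}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
For $s\ge0$ define
\[
 \psi(s)=\int_0^1\frac{t\,|1-s|}{t+(1-t)s}\rd t\quad(p=1),\qquad
 \psi(s)=1+2\int_0^1\frac{ts}{t+(1-t)s}\rd t\quad(p=2).
\]
Both integrands are at most $\max\{1,s\}$, so $\psi$ is continuous. Since $\psi(0)=1$, the identity holds for $y=0$.

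For $y\ge1$, put $u=y^{1/p}$, $r=z-u$, $s=u/z$ and $\zeta_t=u+tr=z\,(t+(1-t)s)$. The derivative $g_y'(\zeta_t)=p(\zeta_t^p-u^p)/\zeta_t$ equals $tr/\zeta_t$ for $p=1$, and $2tr(1+u/\zeta_t)$ for $p=2$. In both cases
\[
 g_y(z)-c(y)=r\int_0^1g_y'(\zeta_t)\rd t=|r|^p\,\psi(s).
\]

For fixed $t\in(0,1)$, both $\frac{s-1}{t+(1-t)s}$ and $\frac{s}{t+(1-t)s}$ increase with $s$. Hence for $p=1$ the function $\psi$ decreases on $[0,1]$ and increases afterwards, and for $p=2$ it increases everywhere. So its nonempty sublevel sets are intervals.

For $s\le1$ the integrands are at most $1$, so $\psi(s)\le3$. For $s\ge1$ they are at most $\min\{s,1/(1-t)\}$, whose integral is $1+\log s$. This gives $\psi(s)\le3+2\log s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
For $y=0$, \eqref{eq:hellinger} is an equality. Let $y\ge1$. Then $\log(y!)\ge\int_1^y\log t\rd t=y\log y-y+1$, so $c(y)\ge1$. By $\log v\le v-1$,
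\[
 g_y(z)-c(y)=z^p-y-2y\log\frac{z^{p/2}}{\sqrt y}\ge z^p+y-2\sqrt y\,z^{p/2}.
\]
This is \eqref{eq:hellinger}. For $p=2$, summing it over the rows gives $\|r\|_2^2\le f(X\beta)$.

For $p=1$, put $z=X\beta$ and $q_i=\sqrt{z_i}-\sqrt{y_i}$. Then $|r_i|=|q_i|(\sqrt{z_i}+\sqrt{y_i})$, and $\|q\|_2^2\le f(X\beta)$ by \eqref{eq:hellinger}. By Cauchy--Schwarz, the bound $\|y\|_1\le\|z\|_1+\|r\|_1$, and \eqref{eq:rho},
\[
 \|r\|_1^2\le2(\|z\|_1+\|y\|_1)\,\|q\|_2^2\le(4\rho+2)\,\|r\|_1\,f(X\beta).
\]
The other term in the minimum defining $\lambda$ comes from summing
\[
 |r_i|\le q_i^2+2|q_i|\sqrt{y_i}\le q_i^2+\sqrt{y_i}\,(1+q_i^2)\le(1+\sqrt{y_i})\,g_{y_i}(z_i).\qedhere
\]
\end{proof}

\section{Proofs for the coreset construction}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
Represent $i$ by the point $(a_i,\mu_i^{1/p})\in\R^\ell$, where $\ell=d+3$. The condition $|a_iv|^p>\sigma\mu_i$ says that $\pm a_iv-\sigma^{1/p}\mu_i^{1/p}>0$ for one of the two signs. So every set in $\mathcal R$ has the form $(H_1\cup H_2)\cap(H_3\cup H_4)$, where the $H_j$ are open halfspaces through the origin. These halfspaces have VC dimension $\ell$. By Sauer's lemma, they cut at most $(25e)^\ell$ subsets from $25\ell$ points. Thus $\mathcal R$ cuts at most $(25e)^{4\ell}<2^{25\ell}$ subsets from them.
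\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
The claim depends only on the column span of $A$, so we may assume full column rank. No row is zero, since the span contains the all-ones vector. Take $\tau_i$ and $M$ from Proposition~\ref{prop:lewis}, and write $\|v\|_M^2=v^TMv$. Cauchy--Schwarz gives $|a_iv|\le\tau_i^{1/p}\|v\|_M$. Hence
\[
 \|v\|_M^2=\sum_j\big(\tau_j^{-1/p}|a_jv|\big)^{2-p}|a_jv|^p\le\|v\|_M^{2-p}\,\|Av\|_p^p,
\]
and therefore $|a_iv|^p\le\tau_i\|v\|_M^p\le\tau_i\|Av\|_p^p$. Normalizing $2$-approximations of the $\tau_i$ yields $\mu_i\ge\tau_i/S>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
Apply Proposition~\ref{prop:lls} to the family of Lemma~\ref{lem:vc} with $\nu=\theta/S$, and assume that its conclusion holds. Given $T$ and $v$, let $R_\sigma=\{i\in T:|a_iv|^p>\sigma\mu_i\}$. By Lemma~\ref{lem:sens}, this set is empty for $\sigma\ge B:=S\|Av\|_p^p$. Therefore
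\[
 \int_0^B\mu(R_\sigma)\rd\sigma=\sum_{i\in T}|a_iv|^p,\qquad
 \int_0^B\hat\mu(R_\sigma)\rd\sigma=\sum_{i\in T}w_i|a_iv|^p.
\]
Integrating $|\hat\mu(R_\sigma)-\mu(R_\sigma)|\le\eps(\mu(R_\sigma)+\nu)$ over $[0,B]$ proves the claim, since $\nu B=\theta\|Av\|_p^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}]
Apply Lemma~\ref{lem:trunc} with accuracy $\eps/3$ and $\theta=1/(\lambda L)$, and assume that its conclusion holds. Fix $\beta\in D(\eta)$. The ratios $u_i/(x_i\beta)$ lie in $I=[0,y_{\max}/\eta]$, on which $\psi\le L$. So Lemma~\ref{lem:factor} gives \eqref{eq:layers}, both for $w$ and for unit weights.

The set $\{s\in I:\psi(s)\le t\}$ is either empty or a closed interval $[s_-,s_+]$. Accordingly,
\[
 T_t=[n]\qquad\text{or}\qquad T_t=\{i:s_-x_i\beta-u_i>0\ \text{ or }\ u_i-s_+x_i\beta>0\}.
\]
In both cases $T_t$ is a wedge. Moreover, $c_i=|a_ie_{d+2}|^p$, and $r_i=a_iv$ for $v=(\beta,-1,0)$. Hence Lemma~\ref{lem:trunc} applies to every sum in \eqref{eq:layers}, and
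\[
 |f_w(X\beta)-f(X\beta)|\le\frac\eps3\Big(f(X\beta)+\theta\sum_ic_i+\theta L\|r\|_p^p\Big)\le\eps f(X\beta).
\]
The last step uses $\sum_ic_i\le f(X\beta)$ and $\|r\|_p^p\le\lambda f(X\beta)$, both from Lemma~\ref{lem:residual}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
The first claim follows from $L=O(\log(y_{\max})\log(1/\eps))$. The minimum in \eqref{eq:LM} is at least $h=\min\{d,\log y_{\max}\}$, so it remains to show that $d\lambda\log y_{\max}=O(hm)$. For $p=1$ we have $\lambda\le6\rho$, so $d\lambda\log y_{\max}=O(m)$. For $p=2$ we have $\lambda=1$ and $m\ge\max\{d,\log y_{\max}\}$, so $hm\ge d\log y_{\max}$.
\end{proof}

\section{Proofs for the main approximation result}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
We first show that $g_y'(z)\le\frac{p^2}2g_y(z)$ for $y\ge1$. Put $q=z^{p/2}-\sqrt y$, so that $g_y(z)\ge1+q^2$ by Lemma~\ref{lem:residual}. If $q\le0$, then $g_y'(z)\le0$. If $q>0$, then
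\begin{align*}
 g_y'(z)&=1-\frac yz\le\frac z{4y}=\frac{(1+q/\sqrt y)^2}4\le\frac{1+q^2}2 &&(p=1),\\
 g_y'(z)&=2q\Big(1+\frac{\sqrt y}z\Big)\le4q\le2(1+q^2) &&(p=2).
\end{align*}
For $y=0$ we have $g_0'(z)=pz^{p-1}\le1+\frac{p^2}2g_0(z)$.

Adding $te_1$ to $\beta$ adds $t$ to every $x_i\beta$. Thus $\beta+\eta e_1\in D(\eta)$, and for $t\ge0$ the function $F(t)=f(X(\beta+te_1))$ satisfies
\[
 F'(t)\le\tfrac{p^2}2F(t)+n_0\le\tfrac\kappa2F(t),
\]
because $F(t)\ge\OPT$. Integrating $F'/F$ over $[0,\eta]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The closure of $D(\eta)$ lies in $D(0)$, which gives the lower bound. By continuity, \eqref{eq:coreset} extends to this closure. For every $\beta\in D(0)$, Lemma~\ref{lem:shift} then gives
\[
 \big(1-\tfrac\eps{12}\big)f(X\tilde\beta)\le f_w(X\tilde\beta)\le f_w(X(\beta+\eta e_1))\le\big(1+\tfrac\eps{12}\big)\exp(\eps/2)\,f(X\beta).
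\]
Take the infimum over $\beta$, and note that
\[
 \frac{12+\eps}{12-\eps}\exp(\eps/2)\le\exp\Big(\frac{2\eps}{11}+\frac\eps2\Big)\le2^\eps\le1+\eps.\qedhere
\]
\end{proof}

\section{Proofs for the lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:constant}]
Take one row $(1,0)$ with count $1$, then $N$ rows $(1,\frac32)$ with count $1$, and one row $(1,N)$ with count $N^2$. For $N\ge2$, the vector $u$ lies outside the column span of $X$, so \eqref{eq:rho} holds with a finite $\rho$. Put $\gamma=g_1(\frac32)=\frac94-2\log\frac32<\frac32$, and let $N\to\infty$.

At $\beta=(1/N,\,1-1/N^2)$, the first and last rows cost $g_1(1/N)+c(N^2)=O(\log N)$. Hence $\OPT\le(\gamma+o(1))N$.

Now let $\beta\in D(\eps)$ satisfy $f(X\beta)\le3N$. By \eqref{eq:hellinger} for the first and last rows, both $|\beta_1-1|$ and $|\beta_1+N\beta_2-N|$ are at most $\sqrt{3N}$. So $\beta_2=1+O(N^{-1/2})$. Since $\beta_1>\eps$, the middle rows have $x_i\beta\ge\frac32+\eps-o(1)$. As $g_1$ is convex and $g_1'(\frac32)=\frac53$, we obtain
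\[
 \inf_{\beta\in D(\eps)}f(X\beta)\ge\big(\min\{3,\ \gamma+\tfrac53\eps\}-o(1)\big)N.
\]
Both terms in the minimum exceed $(1+\eps)\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
We have $\|X\beta\|_p^p=n|\beta|^p$ and $\|X\beta-u\|_p^p\ge(n-1)|\beta|^p$, so \eqref{eq:rho} holds with $\rho=2$. The loss $n\beta^p-\log(\beta^p)$ is minimized at $\beta^p=1/n$, with value $1+\log n$. On $D(\eta)$, the rows with count zero alone cost at least $(n-1)\eta^p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
For $j\in[N]$, let $\omega_j=2\pi j/N$. Take two copies of the row $(1,\cos\omega_j,\sin\omega_j)$, with counts $1$ and $2^p$. The identity $z=2(z-1)-(z-2)$ gives $2|z|^p\le10(|z-1|^p+|z-2|^p)$, so the data are $10$-complex.

Let $w$ be a $(1\pm\frac12)$-coreset on $D(\eta)$. At $\beta=e_1$, every loss term lies between $1$ and an absolute constant. Hence $\sum_iw_i=O(N)$.

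Suppose that both copies of the $j$th row have weight zero. Consider
\[
 \beta=(1+2\eta,-\cos\omega_j,-\sin\omega_j)\in D(\eta).
\]
These two copies have $x_i\beta=2\eta$, so $f(X\beta)\ge N\log^2N-\log2$. Every other row has $8/N^2\le1-\cos(2\pi/N)\le x_i\beta\le3$, and hence loss $O(\log N)$. Thus $f_w(X\beta)=O(N\log N)$, which contradicts \eqref{eq:coreset} for large $N$. So each of the $N$ pairs contains a row of nonzero weight.
\end{proof}

\end{document}
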